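# The Number of Units Needed in One-Sided Partially Observable Pursuit-Evasion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-sided pursuit-evasion game, a blind pursuer moves a team of units on a graph while the evader watches them. We ask how many units he needs to capture her in polynomial expected time on every connected graph with $n$ vertices. If the evader is blind as well, one unit is enough. We show that against a watching evader the answer is $n/2^{(\log n)^{1/2+o(1)}}$, which is almost linear. The lower bound holds even on graphs where a single sighted unit wins. We prove it on subgraphs of products of trees, where (1) the evader can detect lucky guesses of the pursuer before they become fatal, and (2) she can recover from a long series of such guesses without needing a much larger graph.

## 1 Introduction

Horák and Bošanský [6] study pursuit-evasion games in which centrally controlled units (the *pursuer*) search a graph for an *evader*. The pursuer learns nothing until the capture. To make his strategy robust, the evader is assumed to know where his units are. Their algorithm approximates the value of the game for a given team.

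We ask what this robustness costs in the size of the team. Eventual capture is not the issue. A blind pursuer can imitate a sighted one by guessing the moves of the evader, and at some point he guesses all of them correctly. With discounted rewards, however, a capture after a very long time is worthless. We therefore count the units needed for a capture in polynomial expected time.

We show that (1) on some $n$-vertex graphs this takes $n/2^{O(\sqrt{\log n}\,\log\log n)}$ units, although one sighted unit wins there (Section 3), and (2) on every connected graph $n/2^{(1-o(1))\sqrt{\log n}}$ units suffice (Section 4). The first statement is our main result. It is a special case of a trade-off between the number of units and the capture time.

The proofs of the technical lemmas are given in the Appendix.

### 1.1 Related Work

The algorithm of [6] was later extended to general one-sided stochastic games [7]. If neither player sees the other, Adler et al. [1] show that one unit captures the evader in expected time $O(n\log n)$ on every connected graph.

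If both players see each other and move in turns, the number of units needed is the *cop number*. Graphs with cop number one are called *cop-win*. The cop number can be $\Omega(\sqrt n)$ [2], and Meyniel conjectured that it is always $O(\sqrt n)$. For a long time the best upper bound was $n/2^{(1-o(1))\sqrt{\log n}}$, due to Lu and Peng [10] and Scott and Sudakov [13]. Erde [5] has recently proved a bound of the form $O(n^{1-\varepsilon})$.

Blind cops facing a watching robber were studied by Isler and Karnad [8] and by Kehagias, Mitsche and Prałat [9]. The cop number still suffices for eventual capture, but a single blind cop may need exponential time on a cop-win graph [8]. These results concern the smallest possible team. For the team size required by polynomial time, we know of no earlier lower bound beyond $\Omega(\sqrt n)$. Bounds for deterministic sweeping do not apply, since one randomizing unit already searches a clique in linear expected time.

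The closest earlier work is the closing remark of Scott and Sudakov [13]. They observe that on graphs of small diameter their cops look at the robber only once, and hence catch an invisible robber in polynomial expected time. For general graphs they obtain only finite expected time. Our upper bound is a short extension of their argument to all graphs. Our lower bound shows that for blind units their bound is essentially optimal, so the power saving of [5] has no counterpart here.

## 2 The game and its value

Let $\mathcal G=\langle\mathcal V,\mathcal E\rangle$ be a connected undirected graph with $n$ vertices and a loop at every vertex. At time $t$, the $N\ge1$ units of the pursuer occupy vertices $s_p^t$ and the evader occupies $s_e^t$. In each round all of them move simultaneously to adjacent vertices. The *capture time* $\tau$ is the first $t$ with $s_e^t\in s_p^t$.

The evader chooses $s_e^{t+1}$ knowing $s_p^0,\dots,s_p^t$. We may assume that she can tell the units apart, since she can label them in any way consistent with their moves. The pursuer observes nothing, so his strategy is a distribution over trajectories of his team. His reward is $\gamma^\tau$. As in [6], $v^*\langle s_p^0\rangle(b)$ denotes the value of the game when $s_e^0$ is drawn from the belief $b$. All logarithms are binary.

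**Theorem 1.** *There is a constant $C$ such that for all $n\ge16$ and all integers $k\ge\log\log n$, some cop-win graph with $n$ vertices has the following property. If $N\le n\,2^{-Ck\sqrt{\log n}}$, then for every $s_p^0$ the evader has an initial vertex and a strategy that guarantee*
$$\Pr[\tau\le T]\le T\cdot2^{-2^k}\qquad\text{for all }T\ge0$$
*against every strategy of the pursuer.*

**Theorem 2.** *If $n$ is sufficiently large and $N\ge n(\log n)^3\,2^{-\sqrt{\log n}}$, then on every connected graph with $n$ vertices the pursuer can guarantee $\mathbb E[\tau]\le3n^2$ from all initial positions.*

**Corollary 1.** *Fix $c>2$. Let $N_c(n)$ be the least number of units that guarantees $\mathbb E[\tau]\le n^c$ on every connected $n$-vertex graph, wherever the evader starts. Then*
$$n\,2^{-O(\sqrt{\log n}\,\log\log n)}\ \le\ N_c(n)\ \le\ n\,2^{-(1-o(1))\sqrt{\log n}}.$$
*The same bounds hold for the least number of units that guarantees $\max_{s_p^0}\min_b v^*\langle s_p^0\rangle(b)\ge1/2$ when $\gamma=1-n^{-c}$. Moreover, for fixed $\varepsilon\in(0,1)$, there are cop-win graphs on which $n^{1-\varepsilon}$ units need expected time $2^{2^{\Omega(\varepsilon\sqrt{\log n})}}$.*

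*Proof.* The upper bounds follow from Theorem 2 and the inequality $\mathbb E[\gamma^\tau]\ge1-(1-\gamma)\mathbb E[\tau]$. With $\delta=2^{-2^k}$, Theorem 1 gives $\mathbb E[\tau]\ge1/(2\delta)$ and
$$\mathbb E[\gamma^\tau]=(1-\gamma)\sum_{T\ge0}\gamma^T\Pr[\tau\le T]\le\frac{\delta}{1-\gamma}.$$
For the lower bounds take $k=\lceil2\log\log n\rceil$, so that $\delta\le n^{-\log n}$. For the last statement take $k=\lfloor\varepsilon\sqrt{\log n}/C\rfloor$. ∎

## 3 Evading a large team

We prove Theorem 1 in three steps: (1) we describe a strategy of the evader on an infinite product of trees, (2) we show that it is safe for a long time, and (3) we cut out a small cop-win subgraph that contains all of her moves.

The idea is as follows. While the evader runs down a branch of one of the trees at full speed, units that were outside this branch stay behind her in that coordinate. In a finite graph she must eventually come back, and the coordinate is then useless for a while. She staggers these returns so that only a few coordinates are useless at once.

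After a return she waits near the top of a random branch. She raises an alarm and runs again only if unexpectedly many units find her branches. Every alarm in quick succession therefore requires new luck from the pursuer. To absorb $2^k$ alarms, she merges her runs according to a binary counter, as in the logarithmic method of Bentley and Saxe [4].

### 3.1 Spiders and certificates

Fix integers $k\ge2$, $q\ge2$ and $B$ with $4k+4<B\le2^k$. Put
$$\lambda=2^{3k+3},\qquad m=\lambda q,\qquad A=16^{B+1},\qquad L_r=2^{k+2}A^r,\qquad P=L_{k+1}.$$

The *spider* $\mathcal S$ consists of a centre and $m$ infinite paths attached to it, called *legs*. The centre belongs to no leg, and the *depth* of a vertex is its distance from the centre. We first play on the strong product $\mathcal S^B$, in which each of the $B$ coordinates moves along at most one edge per round. We write $d_i(t)$ for the depth of the evader's coordinate $i\in\{1,\dots,B\}$ at time $t$.

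**Definition 1.** Let $d_i(c)\ge1$. The *certificate* for coordinate $i$ issued at time $c$ is the set $W_i$ of units whose $i$-th coordinate lies in the same leg as the evader's at time $c$. The coordinate is *protected* at time $t$ if she arrives at time $t$ holding a certificate for it issued at a time $c<t$ with $d_i(t)>t-c$.

The evader holds at most one certificate per coordinate. For a set $X$ of certified coordinates we define the potential
$$\Psi(X)=\sum_{\text{units }p}q^{\,|\{i\in X\,:\,p\in W_i\}|}.$$
It is monotone in $X$, and $\Psi(\emptyset)=N$.

**Lemma 1.** *Let $X$ be the set of coordinates protected at time $t$. If a unit occupies the evader's vertex at time $t$, then $\Psi(X)\ge q^{|X|}$.*

*Proof.* Let $i\in X$ have a certificate issued at time $c$. A walk in $\mathcal S$ that has depth greater than $t-c$ at time $t$ was in the same leg at time $c$. This applies to both the unit and the evader, so the unit belongs to $W_i$. It thus contributes $q^{|X|}$ to $\Psi(X)$. ∎

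### 3.2 Strategy of the evader

At any time each coordinate is *free*, *entering* or *diving*. Dives are organized in groups.

**Definition 2.** A *group* of rank $r\in\{0,\dots,k\}$ opened at time $u$ has *anchor* $a=L_r\lfloor u/L_r\rfloor$ and is *current* at times $u\le t<u+L_{r+1}$. It assigns to coordinate $i$ the *return time* $e_i=a+16^iL_r$. A coordinate that starts a *dive* in this group at time $t_0$ moves along one leg with
$$d_i(t)=\min\{\,d_i(t_0)+t-t_0,\ e_i-t\,\}\qquad(t_0\le t\le e_i).\tag{1}$$
It uses its present leg, or the first leg if it starts at the centre.

Let $Z$ be the set of certified coordinates, and let $D\subseteq Z$ be the set of coordinates diving in groups of positive rank. The evader also keeps a counter $s$, initially $0$. At each time $t$, having seen the units, she performs the following steps in order.

1. **Returns.** Every diving coordinate with return time $t$ ends its dive and discards its certificate. Let $r$ be the rank of its group. If an emergency of height $j>r$ is in progress, the coordinate becomes entering, and its target is the group of rank $r+1$ opened by the last alarm. Otherwise it becomes free.

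2. **Entries.** The entering coordinates of depth 1 are examined one by one. For such a coordinate $i$ she computes a new certificate, and accepts it if
$$\Psi(X\cup\{i\})\le(1+4/\lambda)\,\Psi(X)\quad\text{for both }X=D\text{ and }X=Z.\tag{2}$$
In that case she keeps the certificate and the coordinate starts a dive in its target group. If one entry is rejected $2^{k+1}$ times, she gives up.

3. **Test.** If no emergency is in progress, she computes new certificates for all free coordinates of positive depth. If adopting them would give $\Psi(Z)\le16PN$, the test is *passed* and she adopts them. Otherwise she keeps the old certificates and raises an alarm. After $P$ consecutive passed tests she resets $s$ to $0$.

4. **Alarm.** If an alarm was raised, she increases $s$ by one, and gives up if $s=2^k$. Otherwise let $2^{j-1}$ be the largest power of two dividing $s$, so that $1\le j\le k$. She opens one new group of each rank $0,\dots,j$. All free coordinates start a dive in the group of rank $0$, keeping their certificates if they have any. An *emergency of height $j$* begins, and it ends just before time $t+L_j$.

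She then moves her coordinates as follows.

- A diving coordinate follows (1).
- An entering coordinate steps from the centre into a uniformly random leg, and steps back after a rejection.
- During an emergency, a free coordinate waits at the centre. At other times it steps from the centre into a uniformly random leg, continues to depth 2 and stays there.

All random choices are independent. Once she gives up, she stays where she is.

At time $0$ all coordinates are free and have depth 2. Their legs are chosen so that the first test is passed. This is possible because uniformly random legs give $\mathbb E[\Psi(Z)]\le N(1+q/m)^B\le2N$.

### 3.3 From the strategy to a finite graph

The following lemmas hold for every trajectory of the pursuer. Except for Lemma 5, they describe the play until the evader gives up. The first one shows in particular that every dive starts long before its return time, so (1) is well defined.

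**Lemma 2.**
*(a) Every dive in a group of rank $r$ opened at time $u$ starts in $[u,u+L_r/8]$ and ends in $(u+15L_r,\,u+L_{r+1}/16]$.*
*(b) Outside emergencies, no coordinate is entering or diving in a group of rank $0$.*
*(c) At most two groups of each rank are current at any time.*

**Lemma 3.** *At every time $t\ge1$, at least $B-4k-4$ coordinates are protected.*

**Lemma 4.** *At all times, $\Psi(D)\le2N$ and $\Psi(Z)\le32PN$.*

**Lemma 5.** *The evader gives up by time $T$ with probability at most $T\cdot2^{-2^k}$.*

The depths can be almost as large as $P=2^{\Theta(kB)}$. Allowing all of their combinations would cost a factor $2^{\Theta(kB^2)}$ in the size of the graph. The last lemma shows that the strategy needs far fewer.

**Lemma 6.** *All depth vectors $(d_1(t),\dots,d_B(t))$ that the strategy can produce lie in a subset of $\{0,\dots,P-1\}^B$ that depends only on $k$ and $B$ and has size $2^{O(kB)}$.*

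*Proof of Theorem 1.* Suppose that
$$32PN<q^{B-4k-4}.\tag{3}$$
The evader is not caught at time $0$, since the first test is passed. By Lemmas 1, 3 and 4, she is not caught later unless she has given up. Lemma 5 then gives the required bound on $\Pr[\tau\le T]$.

We now make the graph finite. The *truncation* of a depth vector at $h$ replaces every $d_i$ by $\min\{d_i,h\}$. Let $\mathcal D$ consist of the truncations at $h=0,\dots,P-1$ of the vectors from Lemma 6. Let $\mathcal G_0$ be the subgraph of $\mathcal S^B$ induced by the vertices whose depth vector lies in $\mathcal D$. The strategy never leaves $\mathcal G_0$. For an absolute constant $C_1$, the number of vertices of $\mathcal G_0$ is at most
$$|\mathcal D|\,m^B\le2^{C_1kB}q^B.$$

A graph is cop-win if and only if it can be reduced to one vertex by repeatedly deleting a vertex whose closed neighbourhood is contained in that of another vertex [11, 12]. We delete the vertices of $\mathcal G_0$ in non-increasing order of their largest depth. Let $z$ be the next vertex, with largest depth $h\ge1$. Let $z'$ arise from $z$ by moving every coordinate of depth $h$ one step towards the centre. The vertex $z'$ is still present, because $\mathcal D$ is closed under truncation. In a coordinate where $z$ has depth $h$, every remaining neighbour of $z$ agrees with $z$ or with $z'$. Hence every such neighbour is adjacent or equal to $z'$. Thus $\mathcal G_0$ is connected and cop-win.

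It remains to choose the parameters. We may assume $k\le\sqrt{\log n}/C$, since otherwise no $N\ge1$ is admissible. Put
$$B=\lceil\sqrt{\log n}\,\rceil,\qquad q=\lfloor n^{1/B}2^{-C_1k}\rfloor.$$
Then $B\le\log n\le2^k$. If $C$ is large, we also have $B>4k+4$ and $q\ge2$. Moreover $q^B\ge n\,2^{-(C_1k+1)B}$, $q\le2^{\sqrt{\log n}}$ and $P=2^{O(kB)}$. Therefore
$$\frac{q^{B-4k-4}}{32P}\ge n\,2^{-O(k\sqrt{\log n})},$$
and (3) holds if $C$ is large enough.

The graph $\mathcal G_0$ has at most $n$ vertices. To obtain exactly $n$, we attach leaves to the vertex whose coordinates are all at the centre. The graph remains cop-win, and the evader treats a unit on a leaf as standing on that vertex. ∎

## 4 Capturing in polynomial time

Scott and Sudakov [13] reduce the diameter of the graph by letting cops guard shortest paths, which requires sight. We use stationary walls instead, found by the standard ball-growing argument [3]. Put $\ell=\log n$ and $K=2^{\sqrt\ell}/\ell$, and let $n$ be large.

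**Lemma 7.** *There is a set $X$ of at most $n/K$ vertices and a partition of $\mathcal V\setminus X$ into cells such that no edge joins two different cells, and every cell induces a connected subgraph of diameter at most $2K\ell$.*

The next lemma is the argument of [13, Lemma 2.2], adapted to concurrent moves.

**Lemma 8.** *Every cell $U$ admits a placement of $O(n\ell^{3/2}/K)$ units with the following property. For each $v\in U$ there is a fixed sequence of at most $n$ moves from this placement that captures every evader who stays in $U$ and is at $v$ after the first of these moves.*

*Proof of Theorem 2.* During the first $n$ rounds the pursuer sends one unit to each vertex of $X$, and these units never move again. From then on the evader is confined to one cell $U$.

The other units play in phases of $2n$ rounds. In each phase the pursuer draws $v$ uniformly from $\mathcal V\setminus X$. He spends $n$ rounds reaching the placement of Lemma 8 in the cell of $v$, along routes that depend on $v$ only through its cell. He then plays the sequence for $v$.

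The chosen cell is $U$ with probability at least $|U|/n$. Given this, $v$ is uniform in $U$ and independent of everything the evader has seen before the sequence starts. She therefore moves to $v$ in its first round with probability $1/|U|$. Each phase thus succeeds with probability at least $1/n$, whatever happened before, and $\mathbb E[\tau]\le n+2n^2$. The number of units used is $O(n\ell^{5/2}2^{-\sqrt\ell})$, which is at most $N$ for large $n$. ∎

## 5 Conclusion

Letting the evader watch the pursuer raises the worst-case number of units needed for capture in polynomial time from one to $n/2^{(\log n)^{1/2+o(1)}}$. The same number is needed for the discounted game to have value at least $1/2$ when $\gamma=1-n^{-c}$ with $c>2$. The cop number gives no warning of this, since the hard graphs are cop-win.

Our two bounds differ by a factor of order $\log\log n$ in the exponent, and we have no matching upper bound for the rest of the trade-off in Theorem 1. The hard graphs also have large degrees. It is natural to ask whether $n^{1-o(1)}$ units can be necessary on graphs of bounded degree.

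## APPENDIX

## A Proofs

### A.1 Proof of Lemma 2

(a) We have $u-L_r<a\le u$ and $16L_r\le16^iL_r\le L_{r+1}/16$, which gives the bounds on the end of the dive. A dive of rank $0$ starts at $u$.

A dive of rank $r\ge1$ follows a return from a group of rank $r-1$ during the emergency that began at $u$. No alarm is raised during an emergency, so that group was opened no later than $u$. The return thus takes place by time $u+L_r/16$. Each attempt to enter takes two rounds, so the entry lasts fewer than $2^{k+2}=L_0\le L_r/16$ rounds.

(b) Consider an emergency of height $j\ge1$ beginning at $u$. By the bounds above, its dives of rank $0$ and all of its entries are over by time $u+L_j/8$.

(c) Let $u_1<u_2<u_3$ be consecutive opening times of groups of rank $r$. It suffices to show that $u_3-u_1\ge L_{r+1}$. If the counter is reset between $u_1$ and $u_3$, then $u_3-u_1\ge P\ge L_{r+1}$.

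Otherwise one of the emergencies beginning at $u_1$ and $u_2$ has height greater than $r$. This is immediate for $r=0$. For $r\ge1$, the two values of the counter are consecutive multiples of $2^{r-1}$, so one of them is divisible by $2^r$. That emergency delays the next alarm by at least $L_{r+1}$ rounds. ∎

### A.2 Proof of Lemma 3

In a group with anchor $a$ and rank $r$, define the *window* of coordinate $i$ as
$$\big(a+\tfrac14\,16^iL_r,\ \ a+2\cdot16^iL_r\big].$$
The windows of one group are disjoint, and the group is current throughout all of them. We follow one coordinate $i$ through its possible states.

*Free with a certificate.* The certificate is renewed at every test until an alarm is raised. On arrival at the next time it is one round old and the depth is 2, so the coordinate is protected.

*Diving with a certificate.* Let the certificate be issued at time $c$. In a group of positive rank, the dive starts at time $c$ from depth 1. In a group of rank $0$, it starts at time $c+1$ from depth 2. Before the window begins we have
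$$d_i(t_0)+t-t_0\le2+\tfrac14\,16^iL_r\le e_i-t.$$
Hence $d_i(t)=1+t-c$, and the coordinate is protected. The rest of the dive lies in the window.

*After a return at time $e_i$ from a group of rank $r$.* If the coordinate becomes entering, it starts a certified dive before time $e_i+L_0$, which is still in the window.

If it becomes free, any emergency in progress has height at most $r$. The first test at or after time $e_i$ therefore takes place at a time $t_1\le e_i+L_r$. If the tests at $t_1$ and $t_1+1$ are both passed, the coordinate is certified at time $t_1+1$. Otherwise it starts an uncertified dive of rank $0$ by time $t_1+1$. In either case $t_1+1$ is still in the window.

It follows that for every coordinate that is unprotected at time $t$, either

1. $t$ lies in its window in some group, or
2. it arrives at time $t$ diving in a group of rank $0$ without a certificate.

By Lemma 2(c), at most $2(k+1)$ coordinates are of the first kind. By Lemma 2(b), all coordinates of the second kind began their dives at the last alarm, at a time $u<t$. They were unprotected at time $u$, when no coordinate was of the second kind. So they were of the first kind at time $u$, and there are at most $2(k+1)$ of them as well. ∎

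### A.3 Proof of Lemma 4

An *epoch* lasts from an alarm that raises the counter to 1 until the next reset. All entries take place within epochs. An epoch contains fewer than $2^k$ emergencies. During one emergency each coordinate is accepted at most $k$ times, since its rank increases each time. An epoch therefore contains at most $2^kkB\le2^{3k}$ accepted entries. By (2), together they multiply either potential by at most
$$(1+4/\lambda)^{2^{3k}}\le e^{1/2}<2.$$
Discarding a certificate does not increase either potential.

A reset is preceded by $P$ rounds without an alarm, so all dives have ended by Lemma 2(a). Hence $\Psi(D)=N$ outside epochs. Only accepted entries increase $\Psi(D)$, which gives $\Psi(D)\le2N$.

After a passed test we have $\Psi(Z)\le16PN$. Until the next passed test, only accepted entries increase $\Psi(Z)$, and they all lie in one epoch. This gives $\Psi(Z)\le32PN$. ∎

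### A.4 Proof of Lemma 5

The trajectory of the pursuer is independent of the evader's random choices, so we may fix it. At a given time, a given unit lies in a uniformly random leg of a given coordinate with probability at most $1/m$. A certificate for such a leg thus multiplies the unit's contribution to $\Psi$ by a factor that is at least 1 and has expectation at most $1+q/m=1+1/\lambda$.

*Entries.* When a coordinate is examined, its leg is uniform and independent of the certificates held so far. By Markov's inequality applied to $\Psi(X\cup\{i\})-\Psi(X)$, each of the two conditions in (2) fails with probability at most $1/4$. Every attempt is therefore accepted with conditional probability at least $1/2$. At most $BT$ entries begin by time $T$. The probability that one of them makes the evader give up is at most
$$BT\,2^{-2^{k+1}}\le\tfrac12\,T\,2^{-2^k},$$
where we used $B\le2^k$.

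*Alarms.* Condition on the play up to the end of an emergency. At that moment all free coordinates are at the centre, and all other coordinates belong to $D$. Consider the continuation in which every test is treated as passed. It agrees with the real play up to the first failed test.

In this continuation the depths and the set $D$ evolve deterministically, and the legs of the free coordinates are independent and uniform. By Lemma 4, the potential computed in any given test has expectation at most $2N(1+1/\lambda)^B\le4N$. It exceeds $16PN$ with probability at most $1/(4P)$. Hence one of the next $P$ tests fails with probability at most $1/4$.

For the counter to reach $2^k$, this must happen after each of the first $2^k-1$ emergencies of an epoch. For a given epoch the probability is at most $4^{-(2^k-1)}\le\frac12\,2^{-2^k}$. At most $T$ epochs begin by time $T$, and adding the two bounds proves the lemma. ∎

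### A.5 Proof of Lemma 6

All depths are smaller than $P$, by (1) and Lemma 2(a). Fix a time $t$. Call a group of rank $r$ *relevant* if it is current at $t$, or if it was current at the opening of a group of rank $r+1$ that is current at $t$. By Lemma 2(c), at most six groups of each rank are relevant.

The anchor $a$ of a relevant group of rank $r$ is a multiple of $L_r$ in the interval $(t-2L_{r+2},\,t]$. Since $L_r$ divides $P$, the *age* $t-a$ takes at most $2A^2$ values once $t\bmod P$ is known. We list six ages for each rank, padding with zeros if necessary. There are at most $P(2A^2+1)^{6(k+1)}$ such lists.

We claim that $d_i(t)$ is within $L_0$ of one of the numbers
$$0,\qquad t-a,\qquad|t-a-16^iL_r|,$$
where $a$ and $r$ are the anchor and rank of a relevant group. A coordinate that is not diving has depth at most 2. A diving coordinate belongs to a current group, and there are three cases.

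- If the second term of (1) attains the minimum, then $d_i(t)=a+16^iL_r-t$.
- If the first term does and the rank is $0$, then $d_i(t)=d_i(u)+t-u$, where $d_i(u)\le2$ and $0\le u-a<L_0$.
- If the first term does and the rank is $r\ge1$, then the dive began at depth 1, fewer than $L_0$ rounds after a return at a time $a'+16^iL_{r-1}$. The group with anchor $a'$ was current when the present group was opened, so it is relevant.

Given the list, each depth thus has at most $(12k+13)(2L_0+1)$ possible values. The number of depth vectors is at most
$$P\,(2A^2+1)^{6(k+1)}\big((12k+13)(2L_0+1)\big)^B=2^{O(kB)}.\qquad∎$$

### A.6 Proof of Lemma 7

Take any vertex of the remaining graph, and let $U_\rho$ be the ball of radius $\rho$ around it in that graph. Choose the least $\rho$ with $|U_{\rho+1}|\le(1+1/K)|U_\rho|$. Then $n\ge(1+1/K)^\rho\ge2^{\rho/K}$, so $\rho\le K\ell$. Make $U_\rho$ a cell, add $U_{\rho+1}\setminus U_\rho$ to $X$, delete $U_{\rho+1}$ and repeat. Each cell $U$ contributes at most $|U|/K$ vertices to $X$. ∎

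### A.7 Proof of Lemma 8

If $|U|\le n/K$, we place a unit on every vertex of $U$. Assume therefore that $|U|>n/K$, and put $J=\lceil\sqrt\ell\,\rceil+1$. The diameter of the cell is at most $2^J\le n$. For $Y\subseteq U$, let $\Gamma_i(Y)$ be the set of vertices within distance $2^i$ of $Y$ in the subgraph induced by $U$.

We first find a set $Q\subseteq U$ of size at most $32n\ell/K$ such that, for all $Y\subseteq U$ and $0\le i\le J$,
$$|\Gamma_i(Y)|\ge K|Y|\quad\Longrightarrow\quad|\Gamma_i(Y)\cap Q|\ge|Y|.\tag{4}$$
Include each vertex in $Q$ independently with probability $16\ell/K$. By the Chernoff bound, (4) fails for a given $i$ and a given nonempty $Y$ with probability at most $e^{-2\ell|Y|}\le n^{-2|Y|}$. These probabilities sum to at most $(J+1)/(n-1)<1/2$. The size bound holds with probability at least $1/2$ by Markov's inequality, so a suitable $Q$ exists. We use squads $0,\dots,J$, each with one unit on every vertex of $Q$.

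Given $v$, put $Y_0=\{v\}$. For $i=0,\dots,J$, let $M_i$ be an inclusion-maximal subset of $Y_i$ with $|\Gamma_i(M_i)|\le K|M_i|$, and put $Y_{i+1}=\Gamma_i(M_i)$. By maximality, every nonempty $Y\subseteq Y_i\setminus M_i$ satisfies $|\Gamma_i(Y)|>K|Y|$. By (4) and Hall's theorem, squad $i$ can occupy all of $Y_i\setminus M_i$ after move $2^i$. The sequence for $v$ lets every squad do so.

The evader is in $Y_0$ after move 1. If she is in $Y_i$ after move $2^i$ and has not been caught, then she is in $M_i$, and so she is in $Y_{i+1}$ after move $2^{i+1}$. It remains to show that $M_J$ is empty.

For large $n$ we have $(J+2)\log K\le(\sqrt\ell+4)(\sqrt\ell-\log\ell)\le\ell$. Therefore
$$|Y_{J+1}|\le K^{J+1}\le n/K<|U|.$$
A nonempty $M_J$ would give $Y_{J+1}=U$, by the bound on the diameter. Hence $M_J=\emptyset$, and the evader is caught by move $2^J$. ∎
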